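# Learning to Control Exogenous Block MDPs from One Trajectory with Adversarial Distractors

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent acts along one uninterrupted trajectory, and each observation mixes a small controllable state with distractors that the agent cannot influence. The agent knows only a class Φ of decoders, one of which extracts the controllable state. The existing guarantee that is logarithmic in |Φ| needs deterministic controllable dynamics and rapidly mixing distractors. We remove both requirements. The controllable dynamics may be any communicating MDP, and the distractors may be any sequence. Our algorithm has two interleaved phases. The first learns to steer the hidden state, using a pairwise test that is valid for every fixed distractor sequence. The second uses steering to collect data for policy improvement. The time needed to approach the optimal average reward is quasi-polynomial in general, and polynomial when random actions mix quickly. It is nearly linear in the Littlestone dimension of Φ, which is at most log₂|Φ|. A lower bound shows that linear dependence on this dimension is necessary.

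## 1 Introduction

A robot's camera records the robot's position together with weather, lighting and traffic. The exogenous block MDP (Ex-BMDP) of Efroni et al. (2022) models such observations. A small *endogenous* state responds to actions and determines rewards, while an arbitrarily large *exogenous* state evolves on its own. The aim is to learn at a cost that depends on the endogenous part and only logarithmically on the number of candidate decoders.

Episodic algorithms receive a fresh, independent copy of the distractors in every episode. A deployed agent has one trajectory, and its surroundings need not repeat. Levine et al. (2025) gave the first sample bound for Ex-BMDPs in this setting. They assume deterministic endogenous dynamics, so that a fixed action sequence reaches each state. They also assume that the distractors mix, so that waiting produces nearly independent samples.

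We ask whether learning is possible with neither assumption. With stochastic dynamics, reaching a state may require reacting to observations. An imperfect decoder then correlates the state with the distractors, which biases the data used to improve the decoder. Without mixing, a decoder that was accurate so far may fail from now on.

Our algorithm, Steer Then Control (STC), answers the question positively. Our contributions are as follows.

- For the steering phase, we construct an antisymmetric comparison between hypotheses. The true hypothesis beats any rival by at least the rival's steering loss, up to rounding, for every distractor sequence (Proposition 1). The comparison can be estimated by steering over windows half as long, which gives a recursion of logarithmic depth (Proposition 2).
- For the control phase, we turn steering into vanishing average regret (Proposition 3 and Theorem 1). No separation between states is assumed.
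- We prove a regret lower bound in terms of the Littlestone dimension (Theorem 2). For binary decoder classes, learning is possible exactly when this dimension is finite.

All proofs are in the appendix.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. Kernels are matrices, and inequalities between them are entrywise.

**Markov decision processes.** The endogenous MDP has states $[S]$, actions $[A]$, kernel $P(s'|s,a)$ and mean rewards $r(s,a)\in[0,1]$, with $S,A\ge2$. Its *diameter* $D$ is the largest, over pairs of states, of the least expected time to travel from one to the other. We assume $D<\infty$ and write $\rho^*$ for the optimal average reward. The optimality equation has a solution of span at most $D$ (Lattimore and Szepesvári, 2020, Chapter 38). Hence the optimal $H$-step return from every state is at least $H\rho^*-D$.

Let $V_t(s,z)$ be the largest probability of being in $z$ exactly $t$ steps after $s$, over all randomized, history-dependent policies. Then
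$$V_0=I,\qquad V_{t+1}(s,z)=\max_a\sum_{s'}P(s'|s,a)V_t(s',z),\qquad V_{t+t'}\le V_tV_{t'}.$$
Let $U$ be the kernel of a uniformly random action.

**Steering and mixing times.** The chain $U$ is irreducible and may be periodic. Call $(s,z)$ *$t$-compatible* if the cyclic class of $z$ comes $t$ steps after that of $s$. In the aperiodic case, every pair is compatible.

- The *steering time* $\sigma$ is the least $t\ge1$ with $V_t(s,z)\ge1/t$ for all $t$-compatible pairs.
- The *mixing time* $\tau$ is defined in the same way, with $U^t$ in place of $V_t$.

Both are finite, and $\sigma\le\tau$. Waiting for the right cyclic class and then steering, repeatedly, shows that $D\le\sigma(\sigma+S)$. None of these quantities involves the distractors.

**Littlestone dimension.** Let $d$ be the multiclass Littlestone dimension of a class $\Phi\subseteq[S]^{\mathcal X}$. It satisfies $d\le\log_2|\Phi|$. A deterministic online predictor, SOA, makes at most $d$ mistakes on every sequence labeled by a member of $\Phi$ (Littlestone, 1988; Daniely et al., 2015). We define its predictions arbitrarily on other sequences.

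## 3 Methodology

### 3.1 Problem definition

The agent knows $\Phi$, $S$, $A$ and the number of steps $T$. It does not know $P$, $r$ or the true decoder $\phi^*\in\Phi$.

**Assumption 1.** Before the interaction, an adversary fixes maps $X_t:[S]\to\mathcal X$, called *scenes*, with $\phi^*(X_t(s))=s$ for all $t$ and $s$.

At time $t$, the agent sees $x_t=X_t(s_t)$ and chooses $a_t$. It receives $r_t\in[0,1]$ with conditional mean $r(s_t,a_t)$, and the state moves according to $P$. There are no resets. The regret is
$$\mathrm{Reg}_T=T\rho^*-\mathbb E\sum_{t=1}^T r_t.$$

Every Ex-BMDP with endogenous rewards is a special case. Draw the whole exogenous trajectory $(\xi_t)$ in advance, draw $X_t(s)$ from the emission law of $(s,\xi_t)$, and condition on the result.

**Example 1.** Let the states be $(i,c)$, where $i\in\{0,\dots,n\}$ is a level and $c$ is a fair coin redrawn at each step. Action $c$ raises the level if $i<n$. Otherwise the level returns to $0$. Only level $n$ is rewarded. Here $\sigma\le n+1$, but a fixed action sequence completes a given climb with probability $2^{-n}$. The agent must use a decoder in order to explore.

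**The weight update.** Both phases use the same update. Following Ben-David et al. (2009), we replace $\Phi$ by *advice lists*. A list consists of at most $d$ pairs $(t,u)\in[T]\times[S]$ with distinct times. Its decoder at time $t$ is the SOA predictor trained on its examples $(x_{t'},u)$ with $t'<t$. There are at most $(ST+1)^d$ lists.

Let $B$ be the longest steering window, to be chosen in Section 3.3. Put
$$W=(2SA)^2,\qquad N=(ST+1)^d\,S^2A\,[A(WT+1)(BWT+1)]^{BS^3},$$
$$\lambda=\sqrt{\log N/T},\qquad K=2\sqrt{T\log N}+4d.$$
We assume $T\ge4\log N$.

A *learner* keeps weights $q$, initially one, on at most $N$ pairs $(E,\kappa)$. Here $E$ ranges over all lists and $\kappa$ over a finite set of parameters. The learner is used on at most $T$ nontrivial time intervals, which overlap only at endpoints. Decoders are frozen at the start of each interval.

At the end of an interval, the learner computes gains $y(E,\kappa)\in[-1,1]$ and multiplies each weight by $1+\lambda y$. A gain depends on $E$ only through the labels that its decoder assigns to the observations in that interval. Let $y(\phi^*,\kappa)$ denote the same formula evaluated with the true labels.

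**Lemma 1.** *If $\sum q\,y=0$ at every update, then on every trajectory and for every $\kappa$, the gains $y(\phi^*,\kappa)$ sum to at most $K$.*

### 3.2 Steering phase

#### 3.2.1 Probes

We need a way to reach each state with a probability that does not depend on the scenes. We obtain it by approaching an upper bound that does not depend on them.

**Definition 1 (Probe).** A *probe* acts for a fixed number of steps and then accepts or rejects. A substochastic kernel $M$, depending only on $P$, is its *nominal kernel* if, whenever the probe starts in state $s$,
$$\Pr(\text{accept and end in }z\mid\text{past})\le M(s,z)\quad\text{for all }z.$$
The *shortfall* of that call is $\sum_zM(s,z)-\Pr(\text{accept}\mid\text{past})$.

The past includes the internal state of the algorithm. Rejection only discards data, and the trajectory continues. A fixed or uniformly random action, always accepted, is a probe with zero shortfall.

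**Lemma 2.** *Run probes with nominal kernels $M^{(1)},\dots,M^{(k)}$ in sequence from state $z_0$. Given the past, the probability that all accept with endpoints $z_1,\dots,z_k$ is at most $\prod_iM^{(i)}(z_{i-1},z_i)$. The difference, summed over all endpoints, is at most the expected sum of their shortfalls.*

We now construct probes $\mathrm{Steer}(\ell)$ for $0\le\ell\le B$.

- $\mathrm{Steer}(0)$ accepts immediately.
- $\mathrm{Steer}(1)$ takes a uniform action and accepts. Its nominal kernel is $U\ge V_1/A$.
- For $\ell\ge2$, the probe is Algorithm 1 below, with nominal kernel $V_\ell/(2S)$.

The probe $\mathrm{Relay}(k)$ runs $\mathrm{Steer}(\lceil k/2\rceil)$ and then $\mathrm{Steer}(\lfloor k/2\rfloor)$, and accepts if both do. Its nominal kernel $M_k$ satisfies
$$M_0=I,\qquad V_k\le WM_k.\tag{1}$$

#### 3.2.2 Comparing two hypotheses

Fix $\ell\ge2$ and number the times within one call $0,\dots,\ell$. A *hypothesis* $\theta$ consists of an advice list and, for each $m<\ell$, three tables:
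$$\pi_m:[S]^2\to[A],\qquad R_m:[S]^2\to[0,W],\qquad w_m:[S]^3\to[0,\ell W].$$
The entries of $R_m$ and $w_m$ are multiples of $1/T$, and $R_\ell\equiv1$. The table $\pi$ proposes an action for a current label and a goal label. The table $R$ proposes the ratio of the best reaching probability to that of a relay. The table $w$ supplies weights for testing rivals.

If $\psi$ is the frozen decoder of $\theta$, write
$$\pi_m^\theta(s,z)=\pi_m\big(\psi(X_m(s)),\psi(X_\ell(z))\big).$$
Define $R_m^\theta(s,z)$ and $w_m^\theta(s,z)$ in the same way, giving $w_m$ the extra argument $\psi(x_0)$. These quantities can be computed from the observations at $(s,z)=(s_m,s_\ell)$. So can
$$\chi_m^{\theta\theta'}=\mathbf 1\{R_m^\theta>R_m^{\theta'}\}.$$

> **Algorithm 1: Steer(ℓ), for ℓ ≥ 2**
>
> Each length has its own learner. Let $p$ be its normalized weights. Choose one of the following modes with equal probability.
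>
> **Act.** Draw $\theta\sim p$ and a uniform message $j\in[S]$. With the decoder and tables of $\theta$, play $a_m=\pi_m(\psi(x_m),j)$ for $m<\ell$. Accept if $\psi(x_\ell)=j$. All gains are zero.
>
> **Train.**
> 1. Draw $m\in\{0,\dots,\ell-1\}$ and $a\in\{0,\dots,A\}$ uniformly. Run Relay$(m)$.
> 2. If $a=0$, run Relay$(\ell-m)$. Otherwise play $a$ and run Relay$(\ell-m-1)$.
> 3. If either relay rejects, set $g\equiv0$. Otherwise set
> $$g(\theta,\theta')=\mathbf 1\{a=\pi_m^\theta\}\big(1+w_m^\theta\chi_m^{\theta\theta'}\big)R_{m+1}^{\theta'}-\mathbf 1\{a=0\}\,w_m^\theta\chi_m^{\theta\theta'}R_m^{\theta'},$$
> where a table with index $i$ is evaluated at $(s_i,s_\ell)$.
> 4. Update with $y(\theta)=\sum_{\theta'}p(\theta')\,[g(\theta,\theta')-g(\theta',\theta)]/(4\ell W^2)$, and reject.

Since $|g|\le2\ell W^2$, the gains lie in $[-1,1]$. Antisymmetry gives $\sum p\,y=0$. Nested calls are strictly shorter, so calls to the same learner overlap only at endpoints. Lemma 1 therefore applies.

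To describe what $g$ measures, define
$$\mu_m(s)=M_m(s_0,s),\qquad \langle f\rangle_m=\sum_{s,z}\mu_m(s)f(s,z),\qquad v_m=V_{\ell-m},$$
$$F_m^\theta(s,z)=M_{\ell-m}(s,z)R_m^\theta(s,z),\qquad (P_m^\theta f)(s,z)=\sum_{s'}P\big(s'|s,\pi_m^\theta(s,z)\big)f(s',z).$$
Under the nominal kernels, the mean of $\ell(A+1)\,g(\theta,\theta')$ is
$$G(\theta,\theta')=\sum_{m<\ell}\Big\langle P_m^\theta F_{m+1}^{\theta'}+w_m^\theta\chi_m^{\theta\theta'}\big(P_m^\theta F_{m+1}^{\theta'}-F_m^{\theta'}\big)\Big\rangle_m.\tag{2}$$
The *steering loss* of $\theta$ is the nonnegative quantity
$$L(\theta)=\sum_{m<\ell}\langle v_m-P_m^\theta v_{m+1}\rangle_m.$$

**Proposition 1.** *There are tables $\kappa^*$, depending only on $P$, $\ell$ and $T$, such that $\theta^*=(\phi^*,\kappa^*)$ satisfies*
$$G(\theta^*,\theta)-G(\theta,\theta^*)\ge L(\theta)-4S\ell^2W/T$$
*for every hypothesis $\theta$, every start state and every sequence of scenes.*

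The first term of (2) scores the actions of $\theta$ by the values of its rival. A rival could try to win by reporting values that are too low. Such values violate the Bellman inequality along optimal paths, and the second term refunds the amount by which they were lowered. The true values never violate that inequality, so a rival earns no refund against them.

The proposition does not require a good hypothesis to label states correctly. It only requires its actions to be good for the state at which its message is accepted. For this reason, no separation between states is needed.

**Proposition 2.** *For $\ell\ge2$, Steer$(\ell)$ has nominal kernel $V_\ell/(2S)$. Let $\Delta$ be the expected total shortfall of all calls to Steer, including nested calls. However the calls are scheduled within the $T$ steps,*
$$\Delta\le(34AB^3W^3)^{\lceil\log_2B\rceil}K.$$

### 3.3 Control phase

We cut the trajectory into epochs of $b+H$ steps. The last $H$ steps of an epoch are its *positions* $0,\dots,H-1$. For each position $m$, we use a probe of length $b+m$ that starts with the epoch. There are three configurations.

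| Case | $b$ | $B$ | $\bar D$ | Probe for position $m$ | $C$ |
|---|---|---|---|---|---|
| (a) | $0$ | $H$ | $D$ | Steer$(m)$ | $2SA$ |
| (b) | $\sigma$ | $\sigma$ | $\sigma(\sigma+S)$ | $m$ uniform actions, then Steer$(\sigma)$ | $2SA\sigma$ |
| (c) | $\tau$ | $1$ | $\tau(\tau+S)$ | $m+\tau$ uniform actions | $\tau$ |

For a target accuracy $\varepsilon$, set $H=\lceil4(b+\bar D)/\varepsilon\rceil$ and $\gamma=\varepsilon/4$. An upper bound on $D$, $\sigma$ or $\tau$ may replace its exact value.

Each position has a learner whose experts are tuples $(E,u_0,u,a)$. Let $x_0$ be the first observation of the epoch. An expert is *awake* at $x$ if its decoder, frozen at the start of the epoch, maps $x_0$ to $u_0$ and $x$ to $u$. The policy $p_m(a|x_0,x)$ is proportional to the total weight of the awake experts that recommend $a$.

> **Algorithm 2: STC, one epoch**
>
> With probability $1-\gamma$, take $b$ uniform actions and follow $p_0,\dots,p_{H-1}$. Otherwise:
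> 1. Draw a uniform position $m$ and run its probe, arriving at an observation $x$.
> 2. Play a uniform action $a'$ and then follow $p_{m+1},\dots,p_{H-1}$. Let $Y$ be the reward collected from position $m$ onward.
> 3. If the probe accepted, give each expert of position $m$ that is awake at $x$ the gain
> $$y(E,u_0,u,a)=\big(\mathbf 1\{a=a'\}-p_m(a'|x_0,x)\big)\,Y/H.$$
>
> All other gains are zero. Steps left over after the last full epoch are played arbitrarily.

The definition of $p_m$ gives $\sum q\,y=0$, so Lemma 1 applies again.

**Proposition 3.** *In each configuration,*
$$\mathrm{Reg}_T\le\frac{\varepsilon T}{2}+b+H+\frac{CH^2}{\gamma}\big(S^2AHK+\Delta\big).$$

The learned policy may react to the distractors. The proof only needs its training data to reach each state with a probability that is nearly independent of the scenes, which the probes ensure.

**Theorem 1.** *There is an absolute constant $c$ with the following property. Under Assumption 1, for $\varepsilon\in(0,1/2]$ and $T\ge3$, STC has $\mathrm{Reg}_T\le\varepsilon T$ whenever $T/\log T\ge(d+1)\Gamma$. In the three configurations,*
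$$\text{(a) }\ \Gamma=(SAD/\varepsilon)^{c\log(2D/\varepsilon)},\qquad \text{(b) }\ \Gamma=\frac{(SA\sigma)^{c\log(2\sigma)}}{\varepsilon^{10}},\qquad \text{(c) }\ \Gamma=\frac{(SA\tau)^c}{\varepsilon^{10}}.$$

All three bounds hold for every communicating endogenous MDP. Tuning $\varepsilon$ in (b) or (c) gives regret of order $T^{9/10}$, up to logarithms.

**Remark 1.** We always have $\tau\le(2SA\sigma^2)^{S^2}$ (Appendix A.7). For each fixed $S$, bound (c) is therefore polynomial in $A$, $\sigma$ and $1/\varepsilon$.

### 3.4 Necessity of the assumptions

**Theorem 2.** *There is an MDP with $S=A=D=\sigma=\tau=2$ for which the following holds. For every binary class $\Phi$ of Littlestone dimension $d\in\{2,3,\dots,\infty\}$ and every algorithm, some $\phi^*\in\Phi$ and some scenes force*
$$\mathrm{Reg}_T\ge\min(T,d-2)/4.$$

For example, thresholds on the real line have VC dimension one and infinite Littlestone dimension, so they cannot be learned under arbitrary distractors.

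**Remark 2.** The proofs use only that the scenes of an epoch are fixed when it starts. Theorem 1 thus also covers distractors that react to the agent with a delay of $b+H$ steps.

Some restriction of this kind is necessary, as the standard combination lock shows. Take levels $0,\dots,n$ and a uniformly random key in $\{0,1\}^n$. The correct action raises the level and a wrong one resets it. Level $n$ pays one and resets. Let the observation be the whole action history, and let each key define the decoder that simulates its own lock. Then $d\le n$ and $D\le n+1$. Before the first reward, observations reveal nothing about the key, and $T$ steps try at most $T$ keys. Starting from level $0$, the regret is at least $T/(2n+2)$ for all $T\le2^{n-1}$.

## 4 Comparison with previous work

The closest work is STEEL (Levine et al., 2025). It recovers the decoder and the dynamics from one trajectory when the dynamics are deterministic, at a cost that grows with the exogenous mixing time. Lamb et al. (2023) and Levine et al. (2024) studied the same deterministic model through multi-step inverse prediction, without sample bounds. Theorem 1 allows stochastic dynamics and makes no distributional assumption on the distractors. Within its own setting STEEL remains stronger, since it is polynomial and returns a decoder.

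In the episodic setting, Efroni et al. (2022) obtained polynomial bounds for nearly deterministic dynamics. Xie et al. (2023) showed that Ex-BMDPs have small coverability, although their regret analysis also uses Bellman completeness. Mhammedi et al. (2024) handled general dynamics with a simulator that can return to previously visited states. All of these rely on independent repetitions of the exogenous process.

Algorithms for selecting a state representation (Maillard et al., 2011; Ortner et al., 2019) do apply under Assumption 1. Their regret grows polynomially in $|\Phi|$. Remark 2 explains why a logarithmic dependence has to exploit exogeneity.

Several of our ingredients come from earlier work:

- Decoding a random message from the final observation appears in Gregor et al. (2016).
- Bounding every occupancy by $V_t$ is the coverability argument of Xie et al. (2023).
- Pairwise comparisons appear in Xie and Jiang (2021) for value functions and in Dudík et al. (2015) for antisymmetric games.
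- Testing Bellman errors with occupancy ratios appears in Zhan et al. (2022).
- Halving a reachability problem goes back to Savitch (1970).
- The control phase combines policy search by dynamic programming (Bagnell et al., 2003), its online counterpart (Even-Dar et al., 2009) and sleeping experts (Blum and Mansour, 2007). The update rule is Prod (Cesa-Bianchi et al., 2007).

Our main technical contribution is the comparison (2). It holds for each fixed sequence of scenes, so steering can be learned online.

## 5 Conclusions

We showed that an agent can learn near-optimal behavior from one trajectory of any communicating Ex-BMDP, with stochastic dynamics and arbitrary distractors. The decoder class enters through its Littlestone dimension, and this dependence is necessary.

The general bound is quasi-polynomial because each halving of the window multiplies the error by a polynomial factor. We do not know whether a bound polynomial in $S$, $A$ and $D$ is possible. The algorithm enumerates its hypotheses and is not computationally efficient, and we have not optimized the exponent of $\varepsilon$.

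## References

- Bagnell, Kakade, Ng and Schneider (2003). Policy search by dynamic programming. NeurIPS.
- Ben-David, Pál and Shalev-Shwartz (2009). Agnostic online learning. COLT.
- Blum and Mansour (2007). From external to internal regret. JMLR.
- Cesa-Bianchi, Mansour and Stoltz (2007). Improved second-order bounds for prediction with expert advice. Machine Learning.
- Daniely, Sabato, Ben-David and Shalev-Shwartz (2015). Multiclass learnability and the ERM principle. JMLR.
- Dudík, Hofmann, Schapire, Slivkins and Zoghi (2015). Contextual dueling bandits. COLT.
- Efroni, Misra, Krishnamurthy, Agarwal and Langford (2022). Provable RL with exogenous distractors via multistep inverse dynamics. arXiv:2110.08847.
- Even-Dar, Kakade and Mansour (2009). Online Markov decision processes. Mathematics of Operations Research.
- Gregor, Rezende and Wierstra (2016). Variational intrinsic control. arXiv:1611.07507.
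- Lamb et al. (2023). Guaranteed discovery of control-endogenous latent states with multi-step inverse models. arXiv:2207.08229.
- Lattimore and Szepesvári (2020). *Bandit Algorithms*. Cambridge University Press.
- Levine, Stone and Zhang (2024). Multistep inverse is not all you need. arXiv:2403.11940.
- Levine, Stone and Zhang (2025). Learning a fast mixing exogenous block MDP using a single trajectory. arXiv:2410.03016.
- Littlestone (1988). Learning quickly when irrelevant attributes abound. Machine Learning.
- Maillard, Munos and Ryabko (2011). Selecting the state-representation in reinforcement learning. NeurIPS.
- Mhammedi, Foster and Rakhlin (2024). The power of resets in online reinforcement learning. arXiv:2404.15417.
- Ortner, Pirotta, Lazaric, Fruit and Maillard (2019). Regret bounds for learning state representations in reinforcement learning. NeurIPS.
- Savitch (1970). Relationships between nondeterministic and deterministic tape complexities. JCSS.
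- Schwarz (1970). On a sharp estimation in the theory of binary relations on a finite set. Czechoslovak Mathematical Journal.
- Xie, Foster, Bai, Jiang and Kakade (2023). The role of coverage in online reinforcement learning. arXiv:2210.04157.
- Xie and Jiang (2021). Batch value-function approximation with only realizability. ICML.
- Zhan, Huang, Huang, Jiang and Lee (2022). Offline reinforcement learning with realizability and single-policy concentrability. COLT.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

The total weight never changes, so each weight is at most $N$. We have $\lambda\le1/2$, and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. Every $(E,\kappa)$ therefore has total gain at most
$$\log N/\lambda+\lambda T=2\sqrt{T\log N}.$$

Fix the realized trajectory. Build a list $E^*$ by scanning it and adding $(t,s_t)$ whenever the list's current decoder mislabels $x_t$. SOA errs on every added example, and these examples are labeled by $\phi^*$. Hence at most $d$ are added.

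On an interval containing none of these times, the frozen decoder of $E^*$ labels all observations correctly, so $y(E^*,\kappa)=y(\phi^*,\kappa)$. At most $2d$ intervals remain, and each contributes a difference of at most $2$. ∎

### A.2 Proof of Lemma 2

The first claim follows by conditioning successively at the start of each probe. For the second, let $Z_i$ be the state after probe $i$, and define
$$f_i=M^{(i+1)}\cdots M^{(k)}\mathbf 1\in[0,1]^S,\qquad h_i=\mathbb E\big[\mathbf 1\{\text{the first }i\text{ probes accept}\}f_i(Z_i)\big].$$
The total difference is $h_0-h_k$. Let $\widetilde M^{(i)}(z)$ be the probability that probe $i$ accepts and ends in $z$, given its past. Then
$$h_{i-1}-h_i=\mathbb E\Big[\mathbf 1\{\text{the first }i-1\text{ accept}\}\sum_z\big(M^{(i)}(Z_{i-1},z)-\widetilde M^{(i)}(z)\big)f_i(z)\Big].$$
The differences in the sum are nonnegative and $f_i\le1$. So this is at most the expected shortfall of probe $i$. Sum over $i$. ∎

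### A.3 Proof of Proposition 1

Put $\eta=1/T$.

**The true tables.** Let $\pi_m^*(s,z)$ be an optimal action for reaching $z$ in $\ell-m$ steps, and let $P_m^*$ be the corresponding operator. For every $\theta$,
$$P_m^\theta v_{m+1}\le v_m=P_m^*v_{m+1}.\tag{3}$$

Let $R_m^*$ be $v_m/M_{\ell-m}$ rounded down to the grid, with $0/0=0$. By (1), it lies in $[0,W]$. The corresponding function $F_m^*$ satisfies $|F_m^*-v_m|\le\eta$.

Define $\nu_0=0$ and
$$\nu_{m+1}(s',z)=\sum_s\big(\nu_m(s,z)+\mu_m(s)\big)P\big(s'|s,\pi_m^*(s,z)\big).\tag{4}$$

Each $\mu_i$ is dominated by the state distribution of some policy after $i$ steps. Indeed, $U$ is the kernel of a policy, and $V_k/(2S)$ is dominated by the kernel of the policy that draws a uniform goal and steers to it optimally. These policies can be concatenated.

Unrolling (4) therefore writes $\nu_m(\cdot,z)$ as a sum of $m$ measures, each dominated by the state distribution of some policy after $m$ steps. Hence
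$$\nu_m(s,z)\le mV_m(s_0,s)\le\ell W\mu_m(s),\qquad \sum_{s,z}\nu_m(s,z)\le S\ell.$$
For each start state $s_0$, let $w_m^*$ be $\nu_m/\mu_m$ rounded down to the grid. It lies in $[0,\ell W]$ and satisfies $|\mu_mw_m^*-\nu_m|\le\eta\mu_m$. None of the three tables depends on the scenes.

**Lower bound on $G(\theta^*,\theta)$.** Write $\chi_m=\chi_m^{\theta^*\theta}$ and define
$$e_m=(F_m^*-F_m^\theta)_+=\chi_m(F_m^*-F_m^\theta),\qquad \beta_m=\chi_m\big(P_m^*F_{m+1}^\theta-F_m^\theta\big).$$
Then $e_\ell=0$ and $|\beta_m|\le W$. By (3),
$$\begin{aligned}\beta_m&=\chi_m\Big(P_m^*(F_{m+1}^\theta-F_{m+1}^*)+(P_m^*F_{m+1}^*-F_m^*)+(F_m^*-F_m^\theta)\Big)\\&\ge-P_m^*e_{m+1}-2\eta+e_m.\end{aligned}$$
It follows that
$$\langle w_m^*\beta_m\rangle_m\ge\sum_{s,z}\nu_m\,(e_m-P_m^*e_{m+1})-\eta S(2\ell+W).$$

By (4),
$$\sum_{s,z}\nu_m\,P_m^*e_{m+1}=\sum_{s,z}\nu_{m+1}e_{m+1}-\langle P_m^*e_{m+1}\rangle_m.$$
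Since $\nu_0=0$ and $e_\ell=0$, summing over $m$ telescopes to
$$\sum_m\langle w_m^*\beta_m\rangle_m\ge\sum_m\langle P_m^*e_{m+1}\rangle_m-\eta S\ell(2\ell+W).$$
Finally, $F_{m+1}^\theta+e_{m+1}\ge F_{m+1}^*\ge v_{m+1}-\eta$. Substituting into (2) and using (3) gives
$$G(\theta^*,\theta)\ge\sum_m\langle v_m\rangle_m-\eta S\ell(2\ell+W+1).\tag{5}$$

**Upper bound on $G(\theta,\theta^*)$.** By (3), $P_m^\theta F_{m+1}^*-F_m^*\le2\eta$. Since $0\le w_m^\theta\le\ell W$,
$$G(\theta,\theta^*)\le\sum_m\langle P_m^\theta v_{m+1}\rangle_m+\eta S\ell(1+2\ell W).\tag{6}$$

Subtract (6) from (5). The claim follows from $2\ell+W+2\le2\ell W$. ∎

### A.4 Proof of Proposition 2

Fix $\ell\ge2$ and condition on the past at the start of a call. This fixes $s_0$, $p$ and all the decoders.

**The nominal kernel.** In Act mode with hypothesis $\theta$, the call can accept and end in $z$ only with the message $j=\psi(X_\ell(z))$. With that message, it follows the Markov policy $s\mapsto\pi_m^\theta(s,z)$. Let $k^\theta(z)\le v_0(s_0,z)$ be the probability that this policy ends in $z$. Then
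$$\Pr(\text{accept and end in }z)=\frac1{2S}\sum_\theta p(\theta)k^\theta(z)\le\frac{V_\ell(s_0,z)}{2S}.$$
This proves the first claim, independently of how the nested calls behave.

**From shortfall to loss.** Telescoping along the same Markov policy gives
$$v_0(s_0,z)-k^\theta(z)=\sum_m\mathbb E\big[(v_m-P_m^\theta v_{m+1})(s_m,z)\big].$$
The integrands are nonnegative by (3). Also $\Pr(s_m=s)\le V_m(s_0,s)\le W\mu_m(s)$. Summing over $z$ shows that the shortfall of the call is at most $W\bar L$, where $\bar L=\sum_\theta p(\theta)L(\theta)$.

**From loss to gain.** In Train mode, fix $m$ and $a$. The gain $y(\theta^*)$ is zero unless all the constituent probes accept. When they do, it is a function of their endpoints with values in $[-1,1]$. By Lemma 2, its mean differs from its mean under the nominal kernels by at most their expected total shortfall.

Let $\zeta$ be the total shortfall of the calls to Steer made directly by this call's relays, with $\zeta=0$ in Act mode. Equation (2) and Proposition 1 give
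$$\mathbb E\,y(\theta^*)\ge\frac{\bar L-4S\ell^2W/T}{8\ell^2W^2(A+1)}-\mathbb E\,\zeta.$$

**The recursion.** Let $\Delta(\ell)$ be the expected total shortfall of the calls of length $\ell$. Sum the last inequality over these calls, of which there are at most $T$, and take expectations. Lemma 1 bounds the total gain by $K$. All nested calls have length at most $\lceil\ell/2\rceil$. Hence
$$\begin{aligned}\Delta(\ell)&\le16A\ell^2W^3\Big(K+\sum_{k\le\lceil\ell/2\rceil}\Delta(k)\Big)+4S\ell^2W^2\\&\le17AB^2W^3\Big(K+\sum_{k\le\lceil\ell/2\rceil}\Delta(k)\Big),\end{aligned}$$
where we used $K\ge1$ and $4S\le AW$.

Put $\Delta_j=\sum_{\ell\le\min(2^j,B)}\Delta(\ell)$. Then $\Delta_0=0$ and $\Delta_j\le17AB^3W^3(K+\Delta_{j-1})$. By induction, $\Delta_j\le(34AB^3W^3)^jK$. Take $j=\lceil\log_2B\rceil$. ∎

### A.5 Proof of Proposition 3

Let $(a_m^*(s))_{m<H}$ be an optimal deterministic $H$-step policy for the endogenous MDP. Starting from $u$, take $b$ uniform actions and then follow this policy. Let $o_m(u,s)$ be the probability of state $s$ at position $m$. Let $Z_m$ be the nominal kernel of the probe for position $m$.

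**Coverage.** We claim that $o_m\le CZ_m$.

- In (a), $o_m\le V_m\le2SA\,Z_m$.
- In (b), $o_m$ vanishes outside the $(b+m)$-compatible pairs. On those pairs, $Z_m\ge U^mV_\sigma/(2SA)\ge1/(2SA\sigma)$.
- In (c), the same argument applies with $Z_m=U^mU^\tau\ge1/\tau$.

Thus $o_m(u,s)=c_m(u,s)Z_m(u,s)$ for numbers $c_m(u,s)\in[0,C]$ that are the same in every epoch.

**One epoch.** Condition on the past at the start of epoch $i$, and let $u_i$ be its initial state. The scenes, $x_0$ and the control weights are now fixed. So $(p_m)$ is a Markov policy on the endogenous states.

Let $Q_{i,m}(s,a)\in[0,H]$ be its action values for the rest of the epoch, and put
$$\alpha_{i,m}(s)=Q_{i,m}(s,a_m^*(s))-\sum_ap_m(a|s)Q_{i,m}(s,a).$$
Let $J_i$ and $J_i^*$ be the expected $H$-step returns of this policy and the optimal one, both after $b$ uniform actions. Telescoping along the optimal policy gives
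$$J_i^*-J_i=\sum_{m,s}o_m(u_i,s)\,\alpha_{i,m}(s).$$

Let $\widetilde Z_{i,m}(s)\le Z_m(u_i,s)$ be the probability that the probe for position $m$, if run in this epoch, accepts and ends in $s$. Put $\delta_{i,m}=\sum_s\big(Z_m(u_i,s)-\widetilde Z_{i,m}(s)\big)$. Since $|\alpha_{i,m}|\le H$,
$$J_i^*-J_i\le\sum_{m,s}c_m(u_i,s)\widetilde Z_{i,m}(s)\alpha_{i,m}(s)+CH\sum_m\delta_{i,m}.\tag{7}$$

**Summing over epochs.** Each probe is selected with probability $\gamma/H$. Lemma 2 therefore gives
$$\mathbb E\sum_{i,m}\delta_{i,m}\le H\Delta/\gamma.$$

In the learner of position $m$, the conditional mean gain of $(\phi^*,u,s,a_m^*(s))$ in epoch $i$ is
$$\frac{\gamma}{AH^2}\,\mathbf 1\{u_i=u\}\,\widetilde Z_{i,m}(s)\,\alpha_{i,m}(s).$$
By Lemma 1, the expectations of these terms sum to at most $K$. Multiply by $c_m(u,s)\in[0,C]$ and sum over the $HS^2$ triples $(m,u,s)$. With (7), this gives
$$\mathbb E\sum_i(J_i^*-J_i)\le\frac{CH^2}{\gamma}\big(S^2AHK+\Delta\big).$$

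There are $n=\lfloor T/(b+H)\rfloor$ full epochs. Epoch $i$ earns at least $(1-\gamma)J_i\ge J_i-\gamma H$ in conditional expectation, and $J_i^*\ge H\rho^*-\bar D$. Thus
$$\mathrm{Reg}_T\le n(b+\bar D)+\gamma T+b+H+\mathbb E\sum_i(J_i^*-J_i).$$
Each of the first two terms is at most $\varepsilon T/4$. ∎

### A.6 Proof of Theorem 1

For large $c$, the condition on $T$ implies $T\ge SAB$ and $T\ge d$. Hence
$$\log N=O\big((d+1)BS^3\log T\big),\qquad K=O\Big(\sqrt{(d+1)BS^3\,T\log T}\Big).$$
It also implies $T\ge4\log N$ and $b+H\le\varepsilon T/4$.

By Propositions 2 and 3, the regret is then at most $\varepsilon T$ provided that
$$\frac{T}{\log T}\ge c'(d+1)BS^3\left[\frac{CH^2}{\varepsilon^2}\Big(S^2AH+(34AB^3W^3)^{\lceil\log_2B\rceil}\Big)\right]^2,$$
for an absolute constant $c'$.

In (a), $B=H=O(D/\varepsilon)$, which gives the stated $\Gamma$. In (b) and (c), $B$ and $C$ do not depend on $\varepsilon$, and $H=O((b+\bar D)/\varepsilon)$. The right side then scales as $\varepsilon^{-10}$. Substituting $B=\sigma$ and $B=1$, respectively, gives the other two bounds. ∎

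### A.7 Proof of Remark 1

Put $\delta=1/(2S\sigma^2)$. Form a directed graph with an edge $s\to s'$ whenever $\max_aP(s'|s,a)\ge\delta$. Under any policy, the probability of using a non-edge within $\sigma$ steps is at most $\sigma S\delta<1/\sigma$. So every $\sigma$-compatible pair is joined by a walk of length $\sigma$.

Every vertex has an outgoing edge. Hence, for all $t\ge\sigma$, walks of length $t$ join exactly the $t$-compatible pairs. In particular, the graph is strongly connected.

The Boolean powers of an irreducible $S\times S$ matrix are periodic from exponent $(S-1)^2+1$ onward (Schwarz, 1970). The same description of walks therefore holds at $t=S^2$. Each edge has probability at least $\delta/A$ under $U$. So $U^t(s,z)\ge(\delta/A)^{S^2}$ for all $t\ge S^2$ and all $t$-compatible pairs. Taking $t=(A/\delta)^{S^2}$ proves the bound. ∎

### A.8 Proof of Theorem 2

Let the states and actions be $\{0,1\}$. Draw every state uniformly, independently of the past, and let $r(s,a)=\mathbf 1\{a=s\}$. Then $\rho^*=1$ and $D=\sigma=\tau=2$.

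Put $n=\min(T,d-2)$ and take a tree of depth $n+2$ shattered by $\Phi$. Call its root $o_0$ and follow the edge labeled $0$. Call the next point $o_1$ and follow the edge labeled $1$. The remaining tree has depth $n$ and is shattered by decoders with $\phi(o_0)=0$ and $\phi(o_1)=1$.

Choose a uniformly random path in this tree, with points $z_1,\dots,z_n$ and labels $l_1,\dots,l_n$. Let $\phi^*$ be one of these decoders that is consistent with the path. For $t\le n$, set
$$X_t(l_t)=z_t,\qquad X_t(1-l_t)=o_{1-l_t}.$$
For $t>n$, set $X_t(s)=o_s$. These scenes satisfy Assumption 1.

Fix $t\le n$, and condition on $l_1,\dots,l_{t-1}$ and the interaction before time $t$. Then $z_t$ is determined, while $l_t$ and $s_t$ are independent fair bits. With probability $1/2$, we have $s_t=l_t$ and the agent sees $z_t$. Given this event, $s_t$ is still uniform, so the agent errs with probability $1/2$.

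Each of the first $n$ steps therefore contributes expected regret at least $1/4$, and later steps contribute nonnegative regret. Some fixed path attains at least the average. ∎
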